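# VALIDITY BY COUNTING: A SHORT PROOF OF FALSE-STOP CONTROL IN CLOSED-LOOP BATTERY TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A campaign that ends battery tests early will sometimes discard a cell that would have met its specification. Anonymous (2026) proved that a weighted conformal rule stops a good cell with probability at most α, however adaptively designs are chosen, provided each tested cell has a private block of a pre-registered calibration stream. Their proof uses four lemmas, an infinite product space, fictitious records for missing calibration cells, and the validity theorem of weighted conformal prediction. We prove the same theorem by one double count over subsets of the cells that exist. The argument is finite and invokes no outside theorem. It also gives their two first-stop bounds, and it applies to a fixed, randomly shuffled corpus whose specification is the pool median, a case their proofs exclude.

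## 1 INTRODUCTION

Measuring the life of a battery takes months, so closed-loop laboratories judge cells from their early cycles and let those judgments steer the next experiment (Attia et al., 2020). The resulting feedback makes errors hard to bound. Anonymous (2026), henceforth *the source*, designed a campaign in which they can be bounded. Its main guarantee, its Theorem 1, says that in every slot of the campaign a good cell is stopped with probability at most α.

A proof has three difficulties to meet. *(C1) Feedback*: the law of the tested cell depends on earlier stops, which depend on calibration data. *(C2) Goodness*: the bound is conditional on the tested cell being good, and only a random subset of the calibration cells, the good ones, is used. *(C3) Finite supply*: the calibration stream can request a design that has run out, and the bound is false conditional on this not happening.

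We meet them by treating the cells as cards dealt face down. The past turns over some cards and leaves the rest shuffled (C1). Bad cards get weight zero (C2). Letting a calibration block borrow any face-down card loses no false stop (C3). After this relaxation, the probability of drawing a set $T$ with tested cell $x$ is the weight of $x$ times a number depending only on $T$. Summing over $T$ proves the theorem.

**Contributions. (i) A short proof.** We prove the source's Theorem 1 with the same hypotheses and constant, from one elementary lemma proved here (Section 4, Appendix A). **(ii) Wider scope from the same argument.** The lemma also gives the source's Theorems 2 and 5, and all three results hold for a fixed corpus with no sampling model. The testing procedure and its guarantees for i.i.d. cells are the source's. Section 6 credits the classical ideas in our proof.

## 2 PROBLEM SETTING

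**Notation.** There are finitely many designs, called *arms*, and finitely many cells of each. A cell $x$ has an arm $a(x)$ and a *record*, consisting of its trajectory and its life $\tilde L$ truncated at the test horizon. It is *good* if $\tilde L\ge L_{\rm spec}$. Cells run on $K$ parallel channels, and a campaign cell may be stopped at the looks $c_1<\dots<c_J$. As in the source, $c_J+5<L_{\rm spec}$, so a good cell can be scored at every look.

**The decision problem.** *Slot $n$* is the $n$-th loading of a campaign cell. Let $G_n$ be the event that slot $n$ is loaded and its cell is good, and let $F_n\subseteq G_n$ be the event that this good cell is stopped. The goal is $\Pr[F_n\mid G_n]\le\alpha$. Conditioning events are always assumed to have positive probability.

## 3 METHOD

We restate the source's procedure as four design conditions.

### 3.1 THE BLOCK-EXCLUSIVE CAMPAIGN

**(D1) Layout.** Before any record is read, the cells are placed in *positions*. These form a fitting set, an ordered campaign urn for each arm, and an ordered reserve for each arm and each calibration block. Urns and reserves are used in order; uniform draws without replacement amount to a random order. A forecaster $(\hat\mu_j,\hat\sigma_j)_{j\le J}$ is computed from the fitting set and frozen. A distribution $\pi_{\rm cal}$ on arms and levels $\alpha_j\ge0$ with $\sum_j\alpha_j\le\alpha$ are fixed in advance. Outside the fitting set, no cell is read before it is loaded.

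**(D2) Calibration stream.** An independent ε-coin gives each freed channel either to the next index of a finite calibration stream, while one remains, or to the next slot. The stream's arms $B_1,B_2,\dots$ are i.i.d. from $\pi_{\rm cal}$ and independent of the other sources of randomness. The indices are cut into blocks of size $m$, and each slot is assigned its own block in advance. Index $k$ takes the next cell of arm $B_k$ from its block's reserve. If there is none, the index is *void*. Every index, void or not, holds its channel for exactly $\bar c=L_{\rm spec}$ cycles.

**(D3) Acquisition.** Slot $n$ uses fresh randomness to draw an arm from a distribution $\pi_n$ on the arms with nonempty urns, and takes the next cell $X$ of that urn. The distribution $\pi_n$ may depend arbitrarily on the fitting set, the timing so far, and the earlier slots' cells and stops. It has no other access to calibration arms or records.

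**(D4) Stopping.** Let $\mathrm{Cal}$ be the good cells of slot $n$'s block, and put

$$w(x)=\frac{\pi_n(a(x))}{\pi_{\rm cal}(a(x))},\qquad s_j(x)=\frac{\hat\mu_j(x)-\log_{10}L_{\rm spec}}{\hat\sigma_j(x)}.$$

The source labels a good stream cell with life exactly $\bar c=L_{\rm spec}$, so this one score serves for both tested and calibration cells. Define

$$p_j=\frac{w(X)+\sum_{y\in\mathrm{Cal}}w(y)\,\mathbf 1\{s_j(y)\le s_j(X)\}}{w(X)+\sum_{y\in\mathrm{Cal}}w(y)}.\tag{1}$$

The cell is stopped at the first look where $p_j\le\alpha_j$ and all *gates* are open. The gates require that $\pi_{\rm cal}(a(X))>0$ and that all $m$ indices of the block have been filled and resolved. Further gates, such as a minimum size for $\mathrm{Cal}$, are allowed. A slot's decisions read no block except its own.

### 3.2 TWO MODES WITH SHARED CALIBRATION

In these variants the whole stream draws on one reserve, and a void disables all later stopping.

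In the *shared-pool* mode, slot $n$ at look $j$ uses the good cells among the indices loaded before it and resolved by that look. A void need not hold its channel.

In the *front-loaded* mode, $m$ indices are run first, with voids holding their channels. The campaign starts at time $\lceil m/K\rceil\bar c$, and every slot uses these $m$ indices.

## 4 THEORY

**Assumption 1 (Cells).** *One of the following holds.*

*(a) Sampled cells. The records are independent, those of arm $a$ have a common law $P_a$, and the placement in (D1) is independent of them.*

*(b) Shuffled corpus. The cells are fixed. Given the list of positions and their arms, each arm's cells are assigned to its positions uniformly at random, independently across arms.*

*In both cases, the coins, the stream and the acquisition's randomness are independent of the records and of the assignment of cells to these positions.*

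Case (a) is the source's assumption.

**Theorem 1 (False-stop control for all decisions; Theorem 1 of the source).** *Under Assumption 1 and (D1)–(D4), every slot $n$ satisfies*

$$\Pr[F_n\mid G_n]\le\sum_j\alpha_j\le\alpha .$$

For the shared modes, let $H^\circ$ be the run with the same randomness in which no cell is stopped and every stream index holds its channel for $\bar c$ cycles regardless of supply. This is the source's reference run. The fictitious calibration records added there can be omitted, since no loading decision reads them. Let $G_n^\circ$ be the event $G_n$ for $H^\circ$, and let $\mathcal C_n$ be the event that the two runs load the same cell at slot $n$. Let $E_n$ be the event that the campaign's first stop is at slot $n$.

**Theorem 2 (First-stop control; Theorems 2 and 5 of the source).** *Under Assumption 1, in either mode of Section 3.2,*

$$\Pr[E_n\mid G_n]\le\Big(\sum_j\alpha_j\Big)\frac{\Pr[G_n^\circ]}{\Pr[G_n]}\le\frac{\alpha}{\Pr[\mathcal C_n\mid G_n^\circ]}.$$

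*In the front-loaded mode, $\Pr[E_n\mid G_n]\le\alpha$ for $n\le K$. These bounds also hold conditionally on the forecaster.*

**Proof idea.** In any set of cells, those that would be stopped if they were the tested cell carry at most an $\alpha_j$ share of the weight. Once a block may borrow beyond its reserve, the chance that a good member of the drawn set is the tested cell is proportional to its weight. The bound therefore holds set by set. Appendix A gives the complete proof, and Table 1 compares it with the source's.

Table 1: What the two proofs of Theorem 1 use.

| Task | The source | This paper |
|---|---|---|
| Feedback | Its Lemmas 2–3: a σ-algebra omitting five families of coordinates of an infinite product | Condition on the past |
| Goodness and support | Its Lemma 4 and a support argument: tilted laws whose normalizers cancel | Weight zero |
| Void indices | Extra records sampled from the arm laws | Borrow an unread cell |
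| Validity of (1) | Cited from Tibshirani et al. (2019) | The sum (4) |

**Scope of the guarantees.** In case (b), $L_{\rm spec}$ may be any function of the corpus that ignores the shuffle, including its median life. The source explains in its Appendix A that its proofs miss this case, because conditioning on the median changes the laws from which its extra records are sampled. Our proof samples no extra records.

## 5 A WORKED EXAMPLE

A finite version of the source's two-arm counterexample shows what borrowing does. Take four good cells, named by their scores: 1 and 2 in one arm, 3 and 4 in the other. Each arm has one urn position and one reserve position. Let $m=2$ and $\pi_n=\pi_{\rm cal}=(\frac12,\frac12)$, so all weights are 1. Use one look at level $\frac23$, and suppose that only a void closes a gate.

| Set drawn | Possible tested cells without borrowing | Cells with $p\le\frac23$ if tested |
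|---|---|---|
| {1,2,3} | 1, 2 | 1, 2 |
| {1,2,4} | 1, 2 | 1, 2 |
| {1,3,4} | 3, 4 | 1, 3 |
| {2,3,4} | 3, 4 | 2, 3 |

Each possible pair of a set and a tested cell has probability $\frac1{16}$. Without borrowing, six of the eight pairs lead to a stop, so the rate conditional on no void is $\frac34>\frac23$. Borrowing restores the four missing pairs, and then exactly eight of twelve lead to a stop. The proof is the comparison $\frac6{16}\le\frac8{16}=\frac23\cdot\frac{12}{16}\le\frac23$.

## 6 RELATED WORK

**The theorem.** The source's proof is the only earlier proof of Theorem 1 that we know. We retain two of its insights: private blocks with fixed occupancy cannot influence their own slot's past, and a void block should be completed rather than conditioned away. The source completes the block to an i.i.d. sample so that an existing theorem applies. Our observation is that independence is unnecessary: drawing real cells without replacement already has the required symmetry, even though the draw can fail.

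**Weighted p-values.** Harrison (2012) proved validity of statistics of the form (1) for an i.i.d. importance sample, and inequality (2) below is his. The factorization (3) is a finite instance of the weighted exchangeability of Tibshirani et al. (2019). Grouping outcomes by the unordered sample is standard (Barber & Tibshirani, 2025; Choi, 2026, Appendix B.1, gives a short version), and label-dependent weights appear in Podkopaev & Ramdas (2021). Substituting a short proof for i.i.d. samples into the source's argument would replace the last row of Table 1, but the reduction to such a sample would remain. Our Lemma 1 is about as short as those proofs and already includes goodness, support and finite supply.

**Finite populations.** Wieczorek (2023) develops conformal prediction from the sampling design alone, and Upadhye (2026, Corollary 1) treats uniform calibration samples without replacement. An identity like (3) underlies the sampling scheme of Midzuno (1952), in which only the first unit has unequal selection probabilities. Turning cards over only when they are needed is the principle of deferred decisions (Motwani & Raghavan, 1995).

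## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The procedure is unchanged, so its calibration cost and low power remain. We prove nothing about later stops on a shared pool. We have not inspected the source's code, and case (b) covers its replays only if their seeds shuffle cells as that case requires.

**Conclusion.** False-stop control follows from the randomization built into the campaign and one count over subsets of its cells.

## A PROOFS

**Setup.** Let $U$ be a finite set of cells, $u_a$ of them of arm $a$. Let $\pi$ and $q$ be distributions on arms, with $\pi(a)=0$ whenever $u_a=0$, and let $m\ge0$.

A *free draw* picks an arm from $\pi$ and a uniform cell $X\in U$ of that arm. Then, $m$ times, it independently picks an arm from $q$ and takes a uniform undrawn cell of that arm. It fails if a picked arm has no cell left. On success, $S$ denotes the set of all $m+1$ cells drawn.

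Put $W(x)=\pi(a(x))/q(a(x))$ if $x$ is good and $q(a(x))>0$, and $W(x)=0$ otherwise. For $T\subseteq U$ write $W(T)=\sum_{x\in T}W(x)$. Given a score $s:U\to\mathbb R$ and a level $t\ge0$, let

$$R(T)=\big\{x\in T:\ W(x)>0,\ \ W(\{y\in T:s(y)\le s(x)\})\le t\,W(T)\big\}.$$

The scores of bad cells play no role and may be set arbitrarily.

**Lemma 1 (Double count).** *In a free draw, $\Pr[\text{success},\ X\in R(S)]\le t\,\Pr[X\text{ is good}]$.*

*Proof.* If $R(T)$ is nonempty, let $x$ be a member with the highest score. Then $R(T)\subseteq\{y\in T:s(y)\le s(x)\}$, a set of weight at most $tW(T)$. So for every $T$,

$$W(R(T))\le t\,W(T).\tag{2}$$

Now let $T$ have $m+1$ cells, $k_a$ of them of arm $a$, and let $x\in T$ have $W(x)>0$. Consider any of the $m!$ orders of drawing $T$ that begin with $x$. The arm picks contribute the factor $W(x)\prod_a q(a)^{k_a}$ to its probability. The cell picks in arm $a$ contribute $1/[u_a(u_a-1)\cdots(u_a-k_a+1)]$. Hence

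$$\Pr[X=x,\ S=T]=W(x)\,\nu(T),\qquad \nu(T)=m!\prod_{a:\,k_a>0}\frac{q(a)^{k_a}}{u_a(u_a-1)\cdots(u_a-k_a+1)},\tag{3}$$

where $\nu(T)$ does not depend on $x$. Summing over the $(m+1)$-subsets $T$ of $U$ gives

$$\Pr[\text{success},\,X\in R(S)]=\sum_T\nu(T)\,W(R(T))\le t\sum_T\nu(T)\,W(T)=t\,\Pr[\text{success},\,W(X)>0].\tag{4}$$

Finally, $W(X)>0$ implies that $X$ is good. □

**Proof of Theorem 1.** We show that $\Pr[F_n]\le(\sum_j\alpha_j)\Pr[G_n]$. This inequality is preserved by averaging, so fix the list of positions and the assignment of blocks to slots. In case (a), shuffling the records within each arm leaves their joint law unchanged. We may therefore generate the records, fix them, and then shuffle. It remains to treat case (b).

*Reveal the past.* Deal all cells face down. Run the campaign until slot $n$ is about to draw its arm. Reveal only the coins and acquisition draws used so far, the fitting set, the cells of earlier slots, and the stream arms and reserves of those slots' blocks. This is enough to run it: by (D3) and (D4) no acquisition or decision has read anything else, and by (D2) an index of any other block merely holds a channel for $\bar c$ cycles.

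Fix such a history $h$; runs that never reach slot $n$ contribute to neither side. The history determines $\pi_n$, the score functions $s_j$, and the set $U$ of cells still face down. Whether $h$ occurs depends neither on the stream arms of slot $n$'s block nor on the arrangement of $U$. Given $h$, those arms are therefore i.i.d. from $\pi_{\rm cal}$ and, independently, $U$ is uniformly shuffled within arms.

*Reveal the slot and its block.* Draw slot $n$'s arm and turn over its cell $X$. Then reveal the arms and cells of its block, one index at a time. At a void index, for the analysis only, turn over any other face-down position of the required arm, and declare failure if there is none. Each cell turned over is uniform among the face-down cells of its arm. So this is a free draw from $U$ with $\pi=\pi_n$ and $q=\pi_{\rm cal}$.

*Count.* Suppose $X$ is good and is stopped at look $j$. The gates ensure that $W(X)>0$ and that no index was void. The free draw has thus succeeded, and $S$ consists of $X$ and its actual block. Bad cells have weight zero, so (1) reads

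$$p_j=\frac{W(\{y\in S:s_j(y)\le s_j(X)\})}{W(S)}.$$

Hence $p_j\le\alpha_j$ says that $X\in R(S)$ for $s=s_j$ and $t=\alpha_j$. By Lemma 1,

$$\Pr[G_n,\ \text{slot }n\text{ is stopped at look }j\mid h]\le\alpha_j\Pr[G_n\mid h].$$

Sum over $j$ and average over $h$. □

**Proof of Theorem 2.** Reduce to case (b) as before, and let $h$ be the history of $H^\circ$ when slot $n$ is about to draw its arm. Since $H^\circ$ makes no stopping decisions, $h$ reveals no calibration arm or cell. It does determine which indices are eligible at look $j$. They form an initial segment $1,\dots,m_j$ of the stream, because indices are loaded in order and all take $\bar c$ cycles. For a fixed $j$, revealing slot $n$'s cell in $H^\circ$ and then these indices, with borrowing, is a free draw with $m=m_j$.

On $E_n$, neither a stop nor a void precedes the stop of slot $n$, so the campaign agrees with $H^\circ$ up to that moment. If the stop is at look $j$ and the cell is good, this free draw therefore succeeds with $X\in R(S)$ for $s=s_j$ and $t=\alpha_j$. Applying Lemma 1, summing over $j$ and averaging over $h$ gives

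$$\Pr[E_n\cap G_n]\le\Big(\sum_j\alpha_j\Big)\Pr[G_n^\circ].$$

Divide by $\Pr[G_n]$ for the first bound, and use $G_n\supseteq G_n^\circ\cap\mathcal C_n$ for the second. In the front-loaded mode the two runs load their first $K$ slots identically, before any decision, so $G_n=G_n^\circ$ for $n\le K$. The history determines the forecaster, so every average may also be taken with the forecaster fixed. □
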